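# Limits of Component Estimation and Model Selection in Nonparametric Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The model $Y(t)=\int g(t,s,X(t),X(s))\,ds+\epsilon(t)$ contains both concurrent and integral regression, and the smoothing spline ANOVA components of $g$ are used to choose between them. We study how well these components can be recovered from $n$ fully observed pairs of curves, when $g$ lies in a ball of a tensor product Sobolev space of integer order $m\ge2$. If the covariate has full support, exactly twelve of the sixteen components are identifiable.

For transformed Gaussian covariates of Matérn type with smoothness $\nu\ne1$, and for a class of non-Gaussian perturbations of them, a combinatorial rule classifies every component of every identifiable submodel. Either its minimax squared $L^2$ risk is of the order of an explicit power of $1/\log n$, even without noise, or the risk is smaller than every such power. The slow class can include main effects and the grand mean. Penalized least squares attains the logarithmic rates, and a thresholded version attains the corresponding selection boundaries. A variant selects consistently under every covariate law that identifies the model.

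For unperturbed covariates whose correlation is smooth away from zero, we also study the effect of $X(s)$ on interior windows where $s$ is separated from $t$. Its minimax rate is $n^{-2m/(2m+1+\beta)}$, with $\beta=\max(2\nu+1,1/\nu)$, in every submodel containing the interaction of $s$ and $X(s)$.

**KEYWORDS** Identifiability; Inverse problem; Minimax rate; Model selection; Smoothing spline ANOVA

## 1. Introduction

When one curve is regressed on another, the form of the dependence often matters as much as the quality of prediction. The response at time $t$ may react to the current value of the covariate, to its whole trajectory, or to both. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent pairs of curves on $[0,1]$. The first possibility is described by the nonparametric concurrent model (NCM; see Kim, Maity, and Staicu 2018),

$$Y_i(t)=g(t,X_i(t))+\epsilon_i(t).\tag{1}$$

The second is described by the extended functional linear model (EFLM; see Reimherr, Sriperumbudur, and Taoufik 2018),

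$$Y_i(t)=\int_0^1 g(t,s,X_i(s))\,ds+\epsilon_i(t).\tag{2}$$

Wang, Dong, Ma, and Wang (2022) embedded both in the model

$$Y_i(t)=\int_0^1 g(t,s,X_i(t),X_i(s))\,ds+\epsilon_i(t).\tag{3}$$

They decomposed $g$ by smoothing spline analysis of variance (SS ANOVA) and selected components with an $L_1$ penalty of the type introduced by Lin and Zhang (2006). This program depends on a basic question: how much do the data reveal about each component?

Existing theory does not settle it. Wang and Ruppert (2015) and Reimherr, Sriperumbudur, and Taoufik (2018) obtained optimal prediction rates for additive integral models in terms of an assumed eigenvalue decay. Scheipl and Greven (2016) and Qi and Luo (2019) studied identifiability of linear and additive models. Kneip, Liebl, and Otto (2026) proved identifiability and consistency rates for a linear model with both a concurrent and a historical term. For scalar covariates, component rates are known when the design density is bounded away from zero (Huang 1998; Lin 2000); see Cho and Liu (2026) for inference on components.

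For model (3), Wang et al. (2022, Corollaries 4.1 and 4.2) stated polynomial component rates, under a condition used to make the least squares loss equivalent to the squared $L^2$ norm of $g$. Two features of (3) stand in the way of such an equivalence. Integration over $s$ damps oscillations, so recovering $g$ is an inverse problem. In addition, a continuous curve does not visit points $(t,s,x,z)$ where $s$ is very close to $t$ but $z$ is far from $x$. Hooker (2007) pointed out that ANOVA components can depend on extrapolation into sparsely sampled regions. In (3) such a region is built into the model.

Our theoretical contribution is to determine the cost of these two features for transformed Gaussian covariates of Matérn type, under the conditions of Section 4.1. Theorem 4.1 covers all submodels formed from the twelve identifiable components. It determines exactly which components are limited to logarithmic rates, and gives matching upper and lower bounds for them. For instance, take the full model of Wang et al. (2022), cubic splines, and the Matérn covariate of their simulations. Eight of the eleven terms then have minimax squared risk of order $(\log n)^{-4}$ or $(\log n)^{-9/2}$. Theorem 4.2 gives the sharp polynomial rate for the effect of $X(s)$ on interior windows away from the diagonal $s=t$. Neither theorem assumes an eigenvalue condition on the regression operator.

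Our methodological contribution is a selection rule whose thresholds are computed from the covariate curves. It is consistent whenever the model is identifiable. Given a bound on the norm of $g$, it also attains the logarithmic selection boundaries under the conditions of Theorem 4.1. Under those conditions we further give a decomposition whose concurrent and integral parts escape the logarithmic rates.

Section 2 describes the model space and the estimator, and Section 3 treats selection. Section 4 contains the convergence results, which Section 5 applies to examples. Section 6 concludes. All proofs are in the Supplemental Materials at the end.

## 2. Model Space and Estimation

Throughout, the $X_i$ are iid continuous curves with values in $[0,1]$. The errors are iid, independent of the covariates, and have mean zero and $E\|\epsilon_i\|_2^2\le\sigma^2$. Here $\|\cdot\|_2$ is the Lebesgue $L^2$ norm.

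### 2.1. SS ANOVA Models

Fix an integer $m\ge2$. Let $W=W_2^m[0,1]$, with squared norm $\sum_{j<m}(\int u^{(j)})^2+\int(u^{(m)})^2$, and let $\|\cdot\|$ be the norm of $\otimes^4W$. Number the arguments $(t,s,x,z)$ from 1 to 4, and let $A_j$ integrate out argument $j$. For $I\subset\{1,2,3,4\}$, the SS ANOVA component of $g$ is

$$g_I=P_Ig,\qquad P_I=\prod_{j\in I}(1-A_j)\prod_{j\notin I}A_j .$$

The $P_I$ are orthogonal projections in both $\otimes^4W$ and $L^2$. We abbreviate $\{1,2,4\}$ to $124$, and so on. The grand mean is $g_\emptyset$. Define

$$(L_Xg)(t)=\int_0^1g(t,s,X(t),X(s))\,ds,\qquad V(g)=E\|L_Xg\|_2^2 .$$

Let $\mathcal I_0=\{2,12,23,123\}$, and let $\mathcal I$ consist of the other twelve index sets.

**Theorem 2.1.** Components indexed by $\mathcal I_0$ are annihilated by $L_X$ for every curve $X$. If the support of $X$ in the uniform norm contains every continuous curve with values in $(0,1)$, then $V(g)=0$ if and only if $g_I=0$ for all $I\in\mathcal I$.

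Wang et al. (2022) imposed these four side conditions together with $g_{134}=0$. Under full support, the fifth is a restriction of the model and is not needed for identifiability.

A *model* is any nonempty $\mathcal S\subset\mathcal I$, hierarchical or not. Its model space is

$$\mathcal M=\{g\in\otimes^4W:\ g_I=0\text{ for all }I\notin\mathcal S\}.$$

We call the model *identifiable* if $V(g)>0$ for every nonzero $g\in\mathcal M$.

### 2.2. Penalized Least Squares with $L_2$ Penalty

Write $L_i=L_{X_i}$. The penalized least squares (PLS) estimate $\hat g$ minimizes

$$\frac1n\sum_{i=1}^n\|Y_i-L_ig\|_2^2+\lambda\|g\|^2\tag{4}$$

over $\mathcal M$. We penalize the full norm, including its finite dimensional polynomial part, and take $\lambda=n^{-b}$ with fixed $0<b<1$.

Regard $L_i$ as an operator on $\mathcal M$, and put $\hat\Sigma=n^{-1}\sum_iL_i^*L_i$ and $\Sigma=E\hat\Sigma$. If $g\in\mathcal M$ is the true function, the normal equations give

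$$\hat g-g=(\hat\Sigma+\lambda)^{-1}(\eta_n-\lambda g),\qquad \eta_n=\frac1n\sum_{i=1}^nL_i^*\epsilon_i .\tag{5}$$

## 3. Model Selection

A fitted component is evidence of an effect only if it exceeds what the design leaves undetermined. We measure that amount by

$$\hat\omega_I=\sup\Big\{\|h_I\|_2:\ h\in\mathcal M,\ \frac1n\sum_{i=1}^n\|L_ih\|_2^2+\lambda\|h\|^2\le\lambda\Big\}.\tag{6}$$

This is an empirical modulus of continuity in the sense of optimal recovery (Donoho 1994). Its square is a largest generalized eigenvalue, and it depends on the data only through the covariates. For thresholds $\tau_I$, define

$$\hat{\mathcal S}=\{I\in\mathcal S:\|\hat g_I\|_2>\tau_I\}.$$

**Theorem 3.1.** Let $0<b<1/2$, and let the law of $X$ be arbitrary.

(a) If $\|g\|\le R$ and $\tau_I=2R\hat\omega_I$, then with probability at least $1-C\sigma^2/(R^2n\lambda^2)$,

$$\{I\in\mathcal S:\|g_I\|_2>4R\hat\omega_I\}\subset\hat{\mathcal S}\subset\{I:g_I\ne0\}.$$

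The constant $C$ depends only on $m$.

(b) If the model is identifiable and $\tau_I=\hat\omega_I^{1/2}$, then $P(\hat{\mathcal S}=\{I:g_I\neq0\})\to1$ for every $g\in\mathcal M$. If the model is not identifiable, no selection rule has this property.

Part (b) needs no incoherence between components and no bound on $\|g\|$. It does not say how large a sample is required. That is the subject of the next section.

## 4. Statistical Properties

### 4.1. Loss Function and Regularity Conditions

Fix $R>0$ and let $\mathcal B=\{g\in\mathcal M:\|g\|\le R\}$. The minimax risk for component $I$ is

$$\mathcal R_n(I)=\inf_{\bar g}\sup_{g\in\mathcal B}E\|\bar g-g_I\|_2^2 ,$$

where the infimum is over all estimators, including those that know the laws of $X$ and $\epsilon$. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $g$. Asymptotic bounds are for all large $n$.

**Condition 1.** $X=\phi(Z+U)$, where:

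- $Z$ is a centered stationary Gaussian process with unit variance and correlation function $\rho$. Its spectral density satisfies $f(\omega)\asymp(1+|\omega|)^{-2\nu-1}$ for some $\nu>0$, $\nu\ne1$. We put $H=\min(\nu,1)$.
- $U$ is a continuous process independent of $Z$. The variables $U(0)$ and $\{U(t)-U(s)\}/|t-s|^H$ have uniformly bounded sub-Gaussian norms.

**Condition 2.** The link $\phi:\mathbb R\to(0,1)$ is an infinitely differentiable bijection. Its second derivative is bounded, and $0<\phi'(y)\le C\exp(-c|y|^\gamma)$ for some $0<\gamma\le2$.

**Condition 3.** $U=0$, and $\rho$ is infinitely differentiable away from zero.

The term $U$ allows the latent process to be nonstationary and non-Gaussian. Condition 3 is used only in Section 4.3, and its smoothness requirement holds for all Matérn correlations. The logistic link has $\gamma=1$. The normal distribution function has $\gamma=2$, and when $U=0$ it is the quantile transformation used by McLean et al. (2014).

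### 4.2. Convergence Results for the Components

**Definition.** A component $I\in\mathcal S$ is *obstructed* in $\mathcal S$ if the three sets

$$I\cup\{1,2\},\qquad I\cup\{3,4\},\qquad\{1,2,3,4\}$$

all belong to $\mathcal S\cup\mathcal I_0$.

Put $p_I=4m$ if $I\supset\{1,2\}$ and $p_I=4m+1$ otherwise, and let

$$r_{n,I}=(\log n)^{-p_I/(2H)} .$$

**Theorem 4.1.** Assume Conditions 1 and 2. Let $\mathcal S$ be any model, let $I\in\mathcal S$, and let $0<b<1$.

(a) If $I$ is obstructed, then

$$c\,r_{n,I}\le\mathcal R_n(I)\le\sup_{g\in\mathcal B}E\|\hat g_I-g_I\|_2^2\le C\,r_{n,I}.$$

The lower bound holds for every error law, including $\epsilon\equiv0$.

(b) If $I$ is not obstructed, then

$$\sup_{g\in\mathcal B}E\|\hat g_I-g_I\|_2^2\le C\exp\{-c(\log n)^{\gamma/2}\}.$$

The bound in (b) is smaller than every power of $1/\log n$, and it is polynomial in $n$ when $\gamma=2$. Thus a model has a logarithmically slow component exactly when it contains $g_{1234}$. The PLS estimate attains the rates in (a) without knowledge of $\nu$ or $\phi$. Selection obeys the same limits.

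**Corollary 4.1.** Assume Conditions 1 and 2, and let $I$ be obstructed. With probability tending to one uniformly over $\mathcal B$, the rule of Theorem 3.1(a) discards $I$ if $g_I=0$ and retains it if $\|g_I\|_2^2\ge Cr_{n,I}$. Conversely, there are $g_n\in\mathcal B$ with $\|P_Ig_n\|_2^2\ge cr_{n,I}$ for which the total variation distance between the laws of the data under $g_n$ and under $0$ tends to zero.

The lower bounds come from a construction that does not involve Gaussianity. Let $\operatorname{osc}(X,\delta)=\sup_{|t-s|\le\delta}|X(t)-X(s)|$.

**Proposition 4.1.** Let $I$ be obstructed and $0<\delta\le1$. There is $v\in\mathcal M$ with $\|v\|\le1$ and $\|v_I\|_2^2\ge c\,\delta^{p_I}$ such that $L_Xv=0$ whenever $\operatorname{osc}(X,\delta)\le1/3$. The constant $c$ depends only on $m$.

In particular, obstructed components are not identifiable when the covariate curves share a Lipschitz constant.

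Slow convergence also occurs at fixed smooth functions. Let $W_0=\{u\in W:\int u^{(j)}=0,\ j<m\}$. By a *spline estimate* we mean any minimizer over $\mathcal M$ of a loss plus a penalty of the following form.

- The loss depends on $g$ only through $L_1g,\ldots,L_ng$.
- The penalty is a weighted sum of norms or squared norms of projections onto mutually orthogonal subspaces. One of these contains $\otimes^4W_0$ and has positive weight. The weights may depend on the data.

This covers the $L_1$ and $L_2$ estimates of Wang et al. (2022), with the grouping used in their examples.

**Proposition 4.2.** Assume Conditions 1 and 2 and $1234\in\mathcal S$. Suppose that $g\in\mathcal M$ is infinitely differentiable near an interior point $(t_0,t_0,x_0,z_0)$, and that $(\partial_t\partial_s\partial_x\partial_z)^{2m+1}g\ne0$ there. With probability tending to one, every spline estimate $\check g$ satisfies

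$$\|\check g_{1234}-g_{1234}\|_2^2\ge c_g(\log n)^{-(4m+3)/H},$$

where $c_g>0$ may depend on $g$.

The projection of $e^{t+s+x+z}$ onto $\mathcal M$ is an example. For such functions and covariates, the polynomial rates in Corollaries 4.1 and 4.2 of Wang et al. (2022) do not hold, so the hypotheses of those corollaries cannot be met there.

The concurrent and integral effects can be protected by anchoring the decomposition on $x=z$. Define

$$g^E(t,s,z)=\int_{1/2}^z(\partial_zg)(t,s,u,u)\,du,\qquad g^C(t,x)=\int_0^1\{g(t,s,x,x)-g^E(t,s,x)\}\,ds,$$

and let $g^R=g(t,s,x,z)-g(t,s,x,x)-g^E(t,s,z)+g^E(t,s,x)$. Then

$$(L_Xg)(t)=g^C(t,X(t))+\int_0^1g^E(t,s,X(s))\,ds+(L_Xg^R)(t).$$

The first two terms have the forms (1) and (2). The remainder $g^R$ is zero exactly when $g$ has no interaction between $x$ and $z$.

**Corollary 4.2.** Under Conditions 1 and 2, in every model, the plug-in estimates $\hat g^C$ and $\hat g^E$ satisfy the bound of Theorem 4.1(b).

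### 4.3. Convergence Results Away from the Diagonal

Let $\mathcal T_1,\mathcal T_2,\mathcal K\subset(0,1)$ be closed intervals of positive length with $\mathcal T_1\cap\mathcal T_2=\emptyset$. On $\Omega=\mathcal T_1\times\mathcal T_2\times\mathcal K\times\mathcal K$, define

$$\Delta g=g-|\mathcal K|^{-1}\int_{\mathcal K}g\,dz .$$

This contrast describes how $Y(t)$ responds to $X(s)$ at each level of $X(t)$.

**Theorem 4.2.** Assume Conditions 1–3 and $\sigma>0$, and let $24\in\mathcal S$. Put $\beta=\max(2\nu+1,\,1/\nu)$. Then

$$\inf_{\bar g}\ \sup E\|\bar g-\Delta g\|_{L^2(\Omega)}^2\asymp n^{-2m/(2m+1+\beta)},$$

where the supremum is over $g\in\mathcal B$ and over error laws with $E\|\epsilon\|_2^2\le\sigma^2$. The rate is attained by $\Delta\hat g$ with $b=(2m+\beta)/(2m+\beta+1)$.

*Remark.* The rate has no logarithmic factor and does not depend on which other components are in the model. For $\nu\ge1/2$ it equals $n^{-2m/(2m+2\nu+2)}$, the rate for the slope in functional linear regression (Yuan and Cai 2010). In this range, nonlinearity and interaction do not change the rate on $\Omega$. For $\nu<1/2$, averaging over the rapid fluctuations of $X$ becomes the limiting factor. The rate is fastest at Brownian roughness, $\nu=1/2$.

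## 5. Examples

**Example 1.** Wang et al. (2022) used $m=2$, and their full model is $\mathcal S=\mathcal I\setminus\{134\}$. In their simulation settings M2 and M3, the covariate is the logistic transform of a Matérn process with $\nu=3/2$. Conditions 1–3 hold with $H=1$, $\gamma=1$ and $\beta=4$. Table 1 gives the resulting rates.

**Table 1.** Minimax squared $L^2$ risks in Example 1.

| Target | Risk |
|---|---|
| $g_{124},\ g_{1234}$ | $\asymp(\log n)^{-4}$ |
| $g_\emptyset,\ g_3,\ g_4,\ g_{24},\ g_{34},\ g_{234}$ | $\asymp(\log n)^{-9/2}$ |
| $g_1,\ g_{13},\ g_{14}$, and the anchored parts $g^C,\ g^E$ | $\le C\exp(-c\sqrt{\log n})$ |
| $\Delta g$ on $\Omega$ | $\asymp n^{-4/9}$ |

Adding $g_{134}$ to the model moves $g_1$, $g_{13}$ and $g_{14}$ to the second row. Removing $g_{1234}$ moves every remaining component to the third row.

**Example 2.** In setting M1 of the same article, $X(t)=a_1[\cos\{2\pi(t+a_2)\}+1]/2$ with $a_1\in[0,1]$. These curves have Lipschitz constant at most $\pi$. By Proposition 4.1, none of the eight components in the first two rows of Table 1 is identifiable in their full model.

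## 6. Conclusion and Discussion

Under Conditions 1 and 2, including the four-way interaction in model (3) can make even main effects estimable and detectable only at logarithmic rates. We have determined exactly when this happens and what the rates are. The results suggest three remedies: omit $g_{1234}$, report the anchored parts $g^C$ and $g^E$, or report contrasts away from the diagonal.

Several questions remain. The bound in Theorem 4.1(b) is not claimed to be sharp. We have not treated $\nu=1$ or discretely observed curves, and the tuning in Theorem 4.2 depends on $\nu$. Our consistency theorem concerns the rule of Section 3 and does not decide whether $L_1$ selection is consistent.

## Supplemental Materials

Since $m\ge2$, applying the Sobolev embedding in each variable gives the following facts, uniformly over $\|g\|\le1$:

- $g$ is bounded and Lipschitz.
- $\partial_zg$ is bounded and Hölder continuous of order $1/2$.
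- The sections $g(\cdot,\cdot,x,z)$ are bounded in $W\otimes W$.

Under Condition 1, $1-\rho(u)\asymp|u|^{2H}$ and $1+\rho(u)\ge c$ for $|u|\le1$. We write $\zeta=Z+U$, and $\|\cdot\|_{(p)}$ for the isotropic $L^2$ Sobolev norm of order $p$.

We use two standard Gaussian facts (Janson 1997).

1. A smooth compactly supported $h$ has Cameron–Martin norm at most $C\|h\|_{(\nu+1/2)}$ for $Z$. This norm is the smallest standard deviation of a variable $\xi$ in the Gaussian span of $Z$ with $E\xi Z(s)=h(s)$. The density of the law of $Z+h$ relative to that of $Z$ has second moment equal to the exponential of the squared norm.
2. The orthonormal Hermite polynomials satisfy $h_k'=\sqrt k\,h_{k-1}$. For jointly standard normal $\xi,\xi'$ with correlation $r$, $Eh_k(\xi)h_l(\xi')=r^k1_{k=l}$.

### S1. Identifiability, PLS and Selection

*Proof of Theorem 2.1.* The functions with components only in $\mathcal I_0$ are exactly those with $\partial_zg=0$ and $A_2g=0$. They are annihilated by every $L_X$.

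Conversely, let $V(g)=0$. By continuity, $L_\xi g\equiv0$ for every continuous curve $\xi$ with values in $(0,1)$. Fix $t$ and differentiate in a continuous direction $h$ with $h(t)=0$. This gives

$$\int\partial_zg(t,s,\xi(t),\xi(s))h(s)\,ds=0 .$$

Hence $\partial_zg(t,s,\xi(t),\xi(s))=0$ for $s\ne t$. The two values of $\xi$ are arbitrary, so $\partial_zg\equiv0$ by continuity. Constant curves then give $A_2g=0$. ∎

For a Hilbert–Schmidt operator $B$ from $\mathcal M$ to an $L^2$ space, put

$$\omega_B^2=\lambda\|B(\Sigma+\lambda)^{-1}B^*\|_{\rm op}=\sup\{\|Bg\|_2^2:\ V(g)+\lambda\|g\|^2\le\lambda\}.$$

The maps $P_I$, $\Delta$, $g\mapsto g^C$ and $g\mapsto g^E$ are Hilbert–Schmidt, because their point evaluations are uniformly bounded functionals. The next lemma follows the usual operator analysis of ridge regression (Caponnetto and De Vito 2007).

**Lemma S1.** With probability $1-O(n^{-1})$, $\hat\Sigma+\lambda\succeq(\Sigma+\lambda)/4$. Moreover,

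$$\sup_{g\in\mathcal B}E\|B(\hat g-g)\|_2^2\le4R^2\omega_B^2+\frac{4\sigma^2}n\operatorname{tr}\{B(\Sigma+\lambda)^{-1}B^*\}+O(n^{-1}),\tag{7}$$

and the middle term is $O(n^{b-1})$.

*Proof.* Let $\Pi$ project $\mathcal M$ onto the span of the evaluation representers on a grid of mesh $1/n$. Its rank is $d\le(n+1)^4$. The function $(1-\Pi)g$ vanishes on the grid and is Lipschitz, so $\|L_X(1-\Pi)\|_{\rm op}\le C/n$. Therefore $\hat\Sigma$ and $\Sigma$ are within $C/n=o(\lambda)$ of $\Pi\hat\Sigma\Pi$ and $\Pi\Sigma\Pi$.

We use the matrix Chernoff bound (Tropp 2012). Consider $n$ independent positive semidefinite $d\times d$ matrices with mean the identity and norm at most $M$. The smallest eigenvalue of their average is below $1/2$ with probability at most $de^{-n/(8M)}$. Apply this on the range of $\Pi$ to

$$(\Pi\Sigma\Pi+\lambda)^{-1/2}(\Pi L_i^*L_i\Pi+\lambda)(\Pi\Sigma\Pi+\lambda)^{-1/2},$$

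with $M=C/\lambda$. The first claim follows.

By (5) and $E(\eta_n\otimes\eta_n\mid X_1,\ldots,X_n)\preceq\sigma^2\hat\Sigma/n$, the conditional risk is at most

$$R^2\lambda\|B(\hat\Sigma+\lambda)^{-1}B^*\|_{\rm op}+\frac{\sigma^2}n\operatorname{tr}\{B(\hat\Sigma+\lambda)^{-1}B^*\}.$$

Both this trace and the one in (7) are at most $\|B\|_{\rm HS}^2/\lambda$. The conditional risk is therefore always bounded, and (7) follows from the first claim. ∎

*Proof of Theorem 3.1.* We have $\hat\omega_I=\lambda^{1/2}\|P_I(\hat\Sigma+\lambda)^{-1/2}\|_{\rm op}$, with $P_I$ mapping into $L^2$. So (5) gives

$$\|\hat g_I-g_I\|_2\le\hat\omega_I(\|g\|+\|\eta_n\|/\lambda)\quad\text{for all }I\in\mathcal S.\tag{8}$$

Since $E\|\eta_n\|^2\le C\sigma^2/n$, part (a) follows from Markov's inequality.

For (b), identifiability implies $\omega_{P_I}\to0$. Otherwise there would be a sequence in the unit ball with $V\to0$ and with $I$th components bounded away from zero in $L^2$. A subsequence converges weakly and uniformly to a nonzero $h\in\mathcal M$ with $V(h)=0$, a contradiction.

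Lemma S1 now gives $\hat\omega_I\to0$ in probability. By (8), the estimation error is $O_p(\hat\omega_I)$, which is of smaller order than the vanishing threshold $\hat\omega_I^{1/2}$. This proves consistency. If $V(h)=0$ for some nonzero $h\in\mathcal M$, then $h$ and $0$ generate the same data and have different sets of nonzero components. ∎

### S2. Logarithmic Lower Bounds

*Proof of Proposition 4.1.* Write $I=T\cup J$ with $T\subset\{1,2\}$ and $J\subset\{3,4\}$. Let $u_0\in C_c^\infty(0,1)$ be a probability density and put $u_1=u_0'$, so that $\int u_1=0$. Let $e_j=1$ if $j\in I$ and $e_j=0$ otherwise.

*The time factor.* We construct $\psi(t,s)$, supported in $|t-s|\le\delta$, whose only ANOVA components are $T$ and $12$, and for which

$$\|\psi_T\|_2^2\ge c\,\delta^{p_I}\|\psi\|_{W\otimes W}^2 .$$

If $T\ne\emptyset$, take $\psi=u_{e_1}(t/\delta)\,u_{e_2}(s/\delta)$. Its norm is at most $C\delta^{1-2m}$. The norm $\|\psi_T\|_2$ has order $\delta$ when $T=12$ and order $\delta^{3/2}$ otherwise.

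If $T=\emptyset$, let $N=\lceil2/\delta\rceil$ and $\chi_k(t)=\chi(Nt-k)$. Here $\chi\in C_c^\infty(-1,1)$ is even and nonnegative, and its integer translates sum to one. Take

$$\psi(t,s)=\sum_{k=0}^N\chi_k(t)\chi_k(s)\Big/\int_0^1\chi_k .$$

Then $A_1\psi=A_2\psi=1$, so $\psi_\emptyset=1$ and $\psi_1=\psi_2=0$. The mixed derivatives of order at most $m$ in each variable are $O(\delta^{-1-2m})$ on a set of area $O(\delta)$. Hence the norm is at most $C\delta^{-2m-1/2}$.

*The value factor.* If $J\neq\emptyset$, take $w(x,z)=u_{e_3}(3x)\,u_{e_4}(3z-2)$. If $J=\emptyset$, take $w(x,z)=u_*(x-z)$, where $u_*$ has period one and equals $u_0(3y-1)$ for $y\in[0,1]$. In every case $w$ is smooth and vanishes for $|x-z|\le1/3$. Its only components are $J$ and $34$, and $w_J\ne0$.

The product $\psi w$ is annihilated by $L_X$ when $\operatorname{osc}(X,\delta)\le1/3$. Its components are $I$, $I\cup\{1,2\}$, $I\cup\{3,4\}$ and $1234$, all of which lie in $\mathcal S\cup\mathcal I_0$. Deleting any component in $\mathcal I_0$ changes neither $L_X(\psi w)$ nor the $I$th component, and does not increase the norm. Normalizing the result gives $v$. ∎

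Under Conditions 1 and 2, $X(t)-X(s)$ has sub-Gaussian norm at most $C|t-s|^H$. By Dudley's tail bound (Vershynin 2018, Theorem 8.1.6), the oscillation of $X$ on an interval of length $2\delta$ has sub-Gaussian norm at most $C\delta^H$. A union bound gives

$$P\{\operatorname{osc}(X,\delta)>\alpha\}\le C\delta^{-1}\exp(-c\alpha^2\delta^{-2H}).$$

For each $\alpha>0$ and sufficiently large $K$, it follows that

$$P\Big\{\max_{i\le n}\operatorname{osc}(X_i,\delta_n)\le\alpha\Big\}\to1,\qquad\delta_n=(K\log n)^{-1/(2H)} .\tag{9}$$

*Proof of the lower bounds in Theorem 4.1 and Corollary 4.1.* Take $g_n=Rv$, with $v$ from Proposition 4.1 for $\delta=\delta_n$, and use (9) with $\alpha=1/3$. Generate data under $g_n$ and under $0$ from the same covariates and errors. The two data sets coincide with probability tending to one, so the total variation distance tends to zero. Every estimator therefore has risk at least $\{1-o(1)\}\|P_Ig_n\|_2^2/4\ge cr_{n,I}$ at one of the two functions. ∎

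*Proof of Proposition 4.2.* By continuity we may assume $x_0\ne z_0$. Put $\mathcal D=\partial_t\partial_s\partial_x\partial_z$ and $v=\mathcal D\Upsilon$, where

$$\Upsilon=u_0\Big(\frac{t-t_0}{\delta_n}\Big)u_0\Big(\frac{s-t_0}{\delta_n}\Big)u_0\Big(\frac{x-x_0}\alpha\Big)u_0\Big(\frac{z-z_0}\alpha\Big)$$

and $\alpha<|x_0-z_0|/2$ is small and fixed. Then $v\in\otimes^4W_0\subset\mathcal M$, and on the event in (9), $L_iv=0$ for all $i$. On this event the loss is constant along $v$, so minimality of the penalty forces $\langle\check g,v\rangle=0$.

For any $h\in\mathcal M$, integration by parts gives

$$\langle h,v\rangle=\int\mathcal D^mh\,\mathcal D^mv=\int h_{1234}\,\mathcal D^{2m+1}\Upsilon .$$

Also, $|\langle g,v\rangle|=|\int\Upsilon\,\mathcal D^{2m+1}g|\ge c_g\delta_n^2$, while $\|\mathcal D^{2m+1}\Upsilon\|_2\le C_g\delta_n^{-4m-1}$. Taking $h=\check g-g$ and applying the Cauchy–Schwarz inequality gives $\|h_{1234}\|_2\ge c_g\delta_n^{4m+3}$. ∎

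### S3. Upper Bounds for the Components

Let $\ell=\log(1/\lambda)$, and define

$$D(t,s,y,y')=\partial_{y'}\,g(t,s,\phi(y),\phi(y')),\qquad q(t,s,y,y')=y^2+\frac{(y-y')^2}{|t-s|^{2H}},$$

with the convention $0/0=0$. The next lemma identifies a region on which the data determine $D$.

**Lemma S2.** Assume Conditions 1 and 2. There are $a,\kappa>0$ such that, for small $\lambda$, the bounds $\|g\|\le1$ and $V(g)\le\lambda$ imply $|D|\le C\lambda^\kappa$ on $\{q\le a\ell\}$.

*Proof.* The function $D$ is bounded and Hölder continuous of order $1/2$. Write $F_t(\zeta)=(L_Xg)(t)$.

*Step 1: an averaged bound.* Let $\tau=\lambda^{1/(2\nu+6)}$ and $\varepsilon=\tau^{\nu+2}$. Given $|t-s|>\tau$, let $h$ be the density $u_0$ rescaled to a subinterval of $[0,1]$ of length $\tau$ containing $s$. Then $h(t)=0$, $\|h\|_\infty\le C/\tau$, and $\|\varepsilon h\|_{(\nu+1/2)}\le C\varepsilon\tau^{-\nu-1}\le C$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give

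$$E|F_t(\zeta+\varepsilon h)-F_t(\zeta)|\le C\{EF_t(\zeta)^2\}^{1/2}.$$

Since $h(t)=0$,

$$\frac{F_t(\zeta+\varepsilon h)-F_t(\zeta)}\varepsilon=\int_0^1\!\!\int_0^1h(s')\,D\big(t,s',\zeta(t),\zeta(s')+u\varepsilon h(s')\big)\,du\,ds' .$$

By Hölder continuity, this differs from $D(t,s,\zeta(t),\zeta(s))$ by at most $C\tau^{H/2}$ in mean absolute value. Integrate over $(t,s)$, noting that the strip $|t-s|\le\tau$ contributes $O(\tau)$. We obtain

$$\iint E|D(t,s,\zeta(t),\zeta(s))|\,dt\,ds\le C(\lambda^{1/2}/\varepsilon+\tau^{H/2})\le C\lambda^\theta,\qquad\theta=\frac H{4\nu+12}.$$

*Step 2: a density bound.* The density of $(Z(t),Z(s))$ is at least

$$\frac1{2\pi}\exp\Big[-\frac{(y+y')^2}{4\{1+\rho(t-s)\}}-\frac{(y-y')^2}{4\{1-\rho(t-s)\}}\Big]\ge ce^{-Cq}.$$

With probability at least $1/2$, $q(t,s,U(t),U(s))\le C$. By independence, the density of $(\zeta(t),\zeta(s))$ has a lower bound of the same form. Hence $\int|D|e^{-Cq}\le C\lambda^\theta$, the integral being over $[0,1]^2\times\mathbb R^2$.

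*Step 3: a pointwise bound.* Fix a point $(t,s,y,y')$ with $q\le a\ell$, and let $r=\lambda^{\theta/8}$. Consider the points whose time coordinates are within $10r$ of $t$ and $s$ and at least $\max(|t-s|/2,r)$ apart, and whose value coordinates are within $r$ of $y$ and $y'$. They form a set of volume at least $cr^4$. On this set $q\le C(a\ell+1)$, because $r^2\le r^{2H}$. Averaging over it gives

$$|D(t,s,y,y')|\le Cr^{1/2}+Cr^{-4}\lambda^{\theta-Ca}.$$

Choose $a$ so that $Ca\le\theta/4$ in the exponent, and take $\kappa=\theta/16$. ∎

To extrapolate across the diagonal we use the blending identity of Gordon (1971). It exploits smoothness in both time variables and so yields order $2m$.

**Lemma S3.** For $u\in W\otimes W$ and $0<\delta\le1/10$,

$$\|u\|_2\le C\big(\|u1_{|t-s|\ge\delta}\|_2+\delta^{2m}\|\partial_t^m\partial_s^mu\|_2\big).$$

*Proof.* After increasing $\delta$ by a factor of at most two, assume $\delta=1/N$ with $N\ge10$. Divide $[0,1]$ into equal intervals $E_1,\ldots,E_N$. Only the cells $E_i\times E_j$ with $|i-j|\le1$ need attention. For such a cell take $(i',j')=(i+3,i+5)$ if $i\le5$, and $(i',j')=(i-3,i-5)$ otherwise. The cells $E_{i'}\times E_j$, $E_i\times E_{j'}$ and $E_{i'}\times E_{j'}$ all lie in $\{|t-s|\ge\delta\}$.

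Let $\Pi_1$ be least squares fitting in $t$ on $E_{i'}$ by polynomials of degree below $m$. Define $\Pi_2$ likewise in $s$ on $E_{j'}$. Let $E_*$ be the smallest interval containing the four intervals. By scaling, each fit is bounded from $L^2$ of its fitting interval to $L^2(E_*)$, uniformly in $\delta$. By Taylor's formula, its error on $E_*$ is at most $C\delta^m$ times the $L^2(E_*)$ norm of the $m$th derivative. Now write

$$u=(1-\Pi_1)(1-\Pi_2)u+\Pi_1u+\Pi_2u-\Pi_1\Pi_2u .$$

In $L^2(E_i\times E_j)$, the first term is at most $C\delta^{2m}\|\partial_t^m\partial_s^mu\|_{L^2(E_*\times E_*)}$. The other terms are bounded by constant multiples of the norms of $u$ on the three off-diagonal cells. Square and sum over cells, using bounded overlap. ∎

*Proof of the upper bounds in Theorem 4.1.* By Lemma S1 it suffices to bound $\|g_I\|_2$ for $g\in\mathcal M$ with $\|g\|\le1$ and $V(g)\le\lambda$. Call a function *negligible* if its $L^2$ norm is at most $C\exp(-c\ell^{\gamma/2})$. Write $x=\phi(y)$ and $z=\phi(y')$. By Condition 2, a bounded function supported where $\max(|y|,|y'|)\ge c\sqrt\ell$ is negligible.

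*Step 1: reduction.* Put $k(t,s,x)=g(t,s,x,x)$ and $\tilde g=g-k$. The value of $q$ decreases as $y'$ moves toward $y$. Integrating $D$ along this segment gives

$$|\tilde g|\le C\sqrt\ell\,\lambda^\kappa\quad\text{on }\{q\le a\ell\}.\tag{10}$$

We have $(A_2k)(t,X(t))=(L_Xg)(t)-(L_X\tilde g)(t)$. By sub-Gaussianity, $P\{q(t,s,\zeta(t),\zeta(s))>a\ell\}\le C\lambda^c$, uniformly in $(t,s)$. Together with (10), this gives

$$\int E|(A_2k)(t,X(t))|\,dt\le C\lambda^c .$$

The density of $\zeta(t)$ is at least $ce^{-Cy^2}$, and $A_2k$ is bounded. Splitting at $y^2=a'\ell$ for a small $a'>0$ shows that $A_2k$ is negligible.

If $4\in I$, then $P_Ik=0$. If $4\notin I$, then $2\notin I$ because $I\in\mathcal I$, and so $P_Ik=P_IA_2k$. In both cases $g_I-P_I\tilde g$ is negligible.

*Step 2: the logarithmic bounds.* Fix $(y,y')$ with $y^2\le a\ell/2$. The section $u=\tilde g(\cdot,\cdot,x,z)$ is bounded in $W\otimes W$, and (10) applies to it whenever

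$$|t-s|\ge\delta:=\{2(y-y')^2/(a\ell)\}^{1/(2H)} .$$

For $j=1,2$, the Cauchy–Schwarz inequality gives $\|A_ju\|_2\le\|u1_{|t-s|\ge\delta}\|_2+\sqrt{2\delta}\,\|u\|_2$. With Lemma S3 this yields

$$\|u\|_2^2\le C(\ell\lambda^{2\kappa}+\delta^{4m}),\qquad\|A_ju\|_2^2\le C(\ell\lambda^{2\kappa}+\delta^{4m+1}).$$

Both bounds hold trivially if $\delta>1/10$. Integrate them against $\phi'(y)\phi'(y')\,dy\,dy'$, a measure with finite moments of all orders. The region $y^2>a\ell/2$ is negligible, so

$$\|\tilde g\|_2^2\le C\ell^{-4m/(2H)},\qquad\|A_j\tilde g\|_2^2\le C\ell^{-(4m+1)/(2H)} .$$

If $I$ omits some $j\in\{1,2\}$, then $P_I=P_IA_j$. Hence $\|g_I\|_2^2\le C\ell^{-p_I/(2H)}$ for every $I\in\mathcal S$. Since $\ell=b\log n$, this proves (a).

*Step 3: components that are not obstructed.* Write $I=T\cup J$ as before and $P_I=P'_TP''_J$, where the two factors are the ANOVA projections in $(t,s)$ and in $(x,z)$. Let $O=\{|t-s|\ge1/10\}\times[0,1]^2$. By (10), $\tilde g1_O$ is negligible. By Lemma S3, a function whose sections in $(t,s)$ are additive elements of $W\otimes W$ is negligible as soon as it is negligible on $O$. At least one of three cases occurs.

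(i) *$I\cup\{3,4\}\notin\mathcal S$.* Then $P'_Tg=G_1(t,s,x)+G_2(t,s,z)$ for some $G_1,G_2$. Therefore $P'_TD(\cdot,\cdot,y,y')$ does not depend on $y$, and

$$P'_T\tilde g=\int_y^{y'}P'_TD(\cdot,\cdot,u,u)\,du .$$

Lemma S2 bounds the integrand by $C\lambda^\kappa$ for $u^2\le a\ell$. Hence $P'_T\tilde g$ is negligible.

(ii) *$I\cup\{1,2\}\notin\mathcal S\cup\mathcal I_0$.* Then $4\in J$, so $P''_J\tilde g=P''_Jg$. This function is additive in $(t,s)$, because $P'_{12}P''_Jg=0$. It is negligible on $O$, and hence negligible.

(iii) *$1234\notin\mathcal S$.* The argument of (i) with $T=12$ shows that $P'_{12}\tilde g$ is negligible. The function $\tilde g-P'_{12}\tilde g$ is additive in $(t,s)$ and negligible on $O$. Hence $\tilde g$ is negligible.

In each case $P_I\tilde g$ is negligible, which proves (b). ∎

*Proof of the corollaries.* Lemma S1 and Step 2 give $\hat\omega_I^2\le4\omega_{P_I}^2\le Cr_{n,I}$ with probability tending to one. Theorem 3.1(a) then completes the proof of Corollary 4.1.

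For Corollary 4.2, take $g$ as in the preceding proof and note that

$$g^E(t,s,\phi(y))=\int_{\phi^{-1}(1/2)}^yD(t,s,u,u)\,du .$$

This function is negligible by Lemma S2. So is $g^C=A_2k-\int g^E(t,s,x)\,ds$, by Step 1. Now apply (7). ∎

### S4. Proof of Theorem 4.2

Choose closed intervals $\mathcal T_1',\mathcal T_2',\mathcal K'\subset(0,1)$ containing $\mathcal T_1,\mathcal T_2,\mathcal K$ in their interiors, with $\mathcal T_1'\cap\mathcal T_2'=\emptyset$. Fix $t\in\mathcal T_1'$ and $x=\phi(y)\in\mathcal K'$. All constants below are uniform in $t$ and $x$.

For $s\ne t$, write $\rho(s-t)=\cos\vartheta(s)$ with $0<\vartheta(s)<\pi$. Then

$$Z(s)=Z(t)\cos\vartheta(s)+\tilde Z(s)\sin\vartheta(s),$$

where $\tilde Z$ is Gaussian with unit variance and is independent of $Z(t)$. Its correlation $r$ satisfies

$$1-r(s,s')=\frac{\cos\{\vartheta(s)-\vartheta(s')\}-\rho(s-s')}{\sin\vartheta(s)\sin\vartheta(s')} .\tag{11}$$

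Define $Q_k(a)=\iint a(s)a(s')r(s,s')^k\,ds\,ds'$. The main step is a lower bound on $Q_k$ with the right dependence on $k$.

**Lemma S4.** For $k\ge1$, bounded measurable $a$ on $[0,1]$, and smooth $v$ supported in $\mathcal T_2'$,

$$\Big(\int av\Big)^2\le C\big(k^{\beta/2}\|v\|_2^2+\|v\|_{(\beta/2)}^2\big)\,Q_k(a).$$

*Proof.* Let $\Lambda=k^{1/(2H)}$. With $\mathcal F$ denoting the Fourier transform, define the dual norms

$$\|u\|_\pm^2=\int|\mathcal Fu(\omega)|^2(\Lambda^2+\omega^2)^{\pm(\nu+1/2)}\,d\omega .$$

Fix a smooth cutoff $\chi$, compactly supported in $(0,1)\setminus\mathcal T_1'$ and equal to one near $\mathcal T_2'$.

*Step 1: splitting the correlation.* For smooth $u$, the function $\chi u\sin\vartheta$ vanishes at $t$ and has Cameron–Martin norm at most $C\|u\|_+$. Hence there is a variable $\xi$ with $E\xi\tilde Z(s)=\chi(s)u(s)$ and $E\xi^2\le C\|u\|_+^2$. By duality, every finite signed measure $\mu$ on $[0,1]\setminus\{t\}$ satisfies $\iint r\,d\mu\,d\mu\ge c\|\chi\mu\|_-^2$. Put

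$$r_0(s,s')=c_0\chi(s)\chi(s')\int e^{i\omega(s-s')}(\Lambda^2+\omega^2)^{-\nu-1/2}\,d\omega,\qquad r_1=r-r_0 .$$

For a small $c_0>0$ independent of $k$, both kernels are positive semidefinite, and $|r_0|\le Cc_0\Lambda^{-2\nu}\le1/(4k)$. By the binomial formula and the Schur product theorem, $r^k-kr_0r_1^{k-1}$ is positive semidefinite. If $\Xi$ is a measurable centered Gaussian process with covariance $r_1^{k-1}$, it follows that

$$Q_k(a)\ge c_0k\,E\|\chi a\Xi\|_-^2 .\tag{12}$$

*Step 2: a random test function.* Let $\tau=c_1/\Lambda$ with $c_1>0$ small. For $s$ in a fixed small neighborhood of $\mathcal T_2'$, put

$$\bar\Xi(s)=\int\Xi(s+\tau e)u_0(e)\,de,\qquad d(s)=E\,\Xi(s)\bar\Xi(s)=\int r_1(s,s+\tau e)^{k-1}u_0(e)\,de .$$

By (11) and Condition 3, for $|u|\le\tau$ the function $s\mapsto1-r(s,s+u)$ and each of its derivatives are $O(\tau^{2H})=O(c_1^{2H}/k)$. The term $r_0(s,s+u)$ does not depend on $s$ in this range. Thus $|1-r_1(s,s+u)|\le1/(2k)$, and each derivative of $r_1(s,s+u)$ in $s$ is $O(1/k)$.

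It follows that $d\ge1/2$ and that each derivative of $d$ is bounded uniformly in $k$. Also $E\,\bar\Xi^{(j)}(s)^2\le C_j\Lambda^{2j}$. Let $\chi_1$ be a fixed smooth cutoff supported in the neighborhood and equal to one on $\mathcal T_2'$. Then

$$E\|v\chi_1\bar\Xi/d\|_+^2\le C\|v\|_+^2 .$$

Indeed, when $\nu+1/2$ is replaced by a nonnegative integer, this bound holds for all $v$ on the line by Leibniz's rule, uniformly in $\Lambda$. Interpolation between these weighted $L^2$ norms gives the stated order.

*Step 3: duality.* We have $\int av=E\int(\chi a\Xi)(v\chi_1\bar\Xi/d)$. With (12) this gives $(\int av)^2\le Ck^{-1}\|v\|_+^2Q_k(a)$. Finally,

$$k^{-1}\|v\|_+^2\le C\big(k^{(2\nu+1)/(2H)-1}\|v\|_2^2+\|v\|_{(\nu+1/2)}^2\big).$$

The exponent of $k$ is $1/(2\nu)$ if $\nu<1$ and $\nu-1/2$ if $\nu>1$. This exponent and $\nu+1/2$ are both at most $\beta/2$. ∎

**Lemma S5.** Let $\psi$ be smooth and supported in $\mathcal T_2'\times\mathcal K'$, with $\int\psi(s,z)\,dz=0$ for every $s$. Then

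$$\Big(\iint g(t,s,x,z)\psi(s,z)\,ds\,dz\Big)^2\le C\|\psi\|_{(\beta/2)}^2\,E\{(L_Xg)(t)^2\mid X(t)=x\}.$$

*Proof.* Substitute $z=\phi\{y\cos\vartheta(s)+w\sin\vartheta(s)\}$ and expand $g(t,s,x,z)=\sum_ka_k(s)h_k(w)$. The conditional expectation equals $\sum_{k\ge0}Q_k(a_k)$.

Define $\Psi$ by $\psi\,dz=\Psi(s,w)\varphi(w)\,dw$, where $\varphi$ is the standard normal density. The substitution is a smooth diffeomorphism near the support of $\psi$, so $\|\Psi\|_{(\beta/2)}\le C\|\psi\|_{(\beta/2)}$. Expand $\Psi=\sum_kv_k(s)h_k(w)$. Then $v_0=0$ and $\iint g\psi=\sum_{k\ge1}\int a_kv_k$. Moreover,

$$\sum_k\big(k^{\beta/2}\|v_k\|_2^2+\|v_k\|_{(\beta/2)}^2\big)\le C\|\Psi\|_{(\beta/2)}^2 .$$

For the second sum, use Parseval's identity in $w$ and $\varphi\le1$. For the first, the identity $h_k'=\sqrt k\,h_{k-1}$ gives the bound at integer orders, and interpolation gives it at order $\beta/2$. Lemma S4 and the Cauchy–Schwarz inequality complete the proof. ∎

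*Upper bound.* Let $\chi$ now be a product of four smooth cutoffs, equal to one on $\Omega$ and supported in $\mathcal T_1'\times\mathcal T_2'\times\mathcal K'\times\mathcal K'$. Let $\varpi$ be a smooth probability density supported in $\mathcal K$. Put $g^\circ=\chi\cdot\{g-\int g\,\varpi(z)\,dz\}$, so that $\|\Delta g\|_{L^2(\Omega)}\le\|g^\circ\|_2$. Let $c_j$, $j\in\mathbb Z^4$, be the Fourier coefficients of $g^\circ$, and set

$$d_j=(1+|j_2|+|j_4|)^\beta,\qquad w_j=\prod_{l=1}^4(1+|j_l|)^{2m}.$$

Mixed smoothness gives $\sum_jw_j|c_j|^2\le C\|g\|^2$.

For a trigonometric polynomial $\psi_0(s,z)$ we have $\iint g^\circ\psi_0=\iint g\psi$, where $\psi=\chi\psi_0-\varpi\int\chi\psi_0\,dz$. This $\psi$ satisfies the assumptions of Lemma S5, and $\|\psi\|_{(\beta/2)}$ is at most a constant times the periodic Sobolev norm of $\psi_0$ of the same order. Take the supremum over $\psi_0$ and integrate over $(t,x)$. The density of $X(t)$ is bounded below on $\mathcal K'$, so

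$$\sum_j|c_j|^2/d_j\le CV(g).$$

With $e_j=\min\{d_j,(\lambda w_j)^{-1}\}$ we conclude that $\sum_j|c_j|^2/e_j\le C\{V(g)+\lambda\|g\|^2\}$. Therefore $\Delta(\Sigma+\lambda)^{-1/2}$ factors through the diagonal operator with entries $e_j^{1/2}$, with bounded outer factors. This gives

$$\omega_\Delta^2\le C\lambda\max_je_j,\qquad\operatorname{tr}\{\Delta(\Sigma+\lambda)^{-1}\Delta^*\}\le C\sum_je_j .$$

Write $\lambda=N^{-2m-\beta}$ with $N=n^{1/(2m+\beta+1)}$. Since $d_j\le w_j^{\beta/(2m)}$, we have $\max_je_j\le N^\beta$.

For the sum, it suffices by symmetry to treat $|j_2|\ge|j_4|$. Put $k=1+|j_2|$ and $M=\prod_{l\ne2}(1+|j_l|)$. Splitting the sum where the two terms agree gives

$$\sum_{k\ge1}\min\{k^\beta,N^{2m+\beta}(Mk)^{-2m}\}\le CN^{1+\beta}M^{-2m(1+\beta)/(2m+\beta)} .$$

The exponent of $M$ is less than $-1$, so the sum over the other three indices converges. Thus $\sum_je_j\le CN^{1+\beta}$. By (7), the risk is at most $C(N^{-2m}+N^{1+\beta}/n)\le CN^{-2m}$.

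*Lower bound.* Take $\epsilon(t)\equiv\sigma\xi$ with $\xi$ standard normal. Consider $G=a(s)\,v(\phi^{-1}(z))$, where $a$ and $v$ are smooth, supported in $\mathcal T_2$ and $\phi^{-1}(\mathcal K)$ respectively, and $\int a=0$. The only components of $G$ are $2$ and $24$. Deleting the first changes neither $L_XG$ nor $\Delta G$, so we may treat $G$ as an element of $\mathcal M$. If $v_k$ are the Hermite coefficients of $v$, then

$$V(G)=\sum_{k\ge1}v_k^2\iint a(s)a(s')\rho(s-s')^k\,ds\,ds'=\sum_{k\ge1}v_k^2\int|\mathcal Fa|^2f^{*k},\tag{13}$$

where $f^{*k}$ is the $k$-fold convolution of $f$.

Let $N=\lceil n^{1/(2m+\beta+1)}\rceil$ and fix an integer $p\ge\beta/2$. For $\theta\in\{-1,1\}^N$, define

$$U_\theta(y)=\sum_{j=1}^N\theta_j\,u_0^{(p)}(Ny-j+1).$$

This function is bounded, has $\|U_\theta\|_{(m)}\le CN^m$, and is the $p$th derivative of a compactly supported function with $L^2$ norm $O(N^{-p})$. We define $G_\theta$ with $V(G_\theta)\le CN^{-\beta}$ as follows.

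*Case $\beta=2\nu+1$.* Fix a nonzero $v$, and let $a$ be $U_\theta$ rescaled to $\mathcal T_2$. Among $k$ numbers with sum $\omega$, one has modulus at least $|\omega|/k$. Hence

$$f^{*k}(\omega)\le k\sup_{|u|\ge|\omega|/k}f(u)\le Ck^{1+\beta}(1+|\omega|)^{-\beta}.$$

The $v_k$ decay faster than any power of $k$. We also have $\int|\mathcal Fa|^2\le C$ and $\int|\mathcal Fa|^2|\omega|^{-2p}\le CN^{-2p}$. Hölder's inequality and (13) give $V(G_\theta)\le CN^{-\beta}$.

*Case $\beta=1/\nu$.* Fix a nonzero $a$, and let $v$ be $U_\theta$ rescaled to $\phi^{-1}(\mathcal K)$. Since $|\rho(u)|\le1-c|u|^{2\nu}$ for $|u|\le1$, the double integral in (13) is $O(k^{-\beta/2})$. Writing $v$ as a $p$th derivative and using $h_k'=\sqrt k\,h_{k-1}$ gives $\sum_kv_k^2(k+1)^{-p}\le CN^{-2p}$. Also $\sum_kv_k^2\le C$. Hölder's inequality again gives $V(G_\theta)\le CN^{-\beta}$.

In both cases put $g_\theta=c_0N^{-m}G_\theta$, which lies in $\mathcal B$ for small $c_0$. The Varshamov–Gilbert bound supplies at least $2^{N/8}$ sign vectors with pairwise Hamming distance at least $N/8$. For distinct vectors in this family,

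$$\|\Delta(g_\theta-g_{\theta'})\|_{L^2(\Omega)}^2\ge c\,c_0^2N^{-2m}.$$

In the second case this uses the fact that the mean of $v\circ\phi^{-1}$ over $\mathcal K$ is $O(N^{-p})$, by integration by parts.

The functions $L_Xg_\theta$ are constant in $t$. The pairwise Kullback–Leibler divergences therefore equal $nV(g_\theta-g_{\theta'})/(2\sigma^2)\le Cc_0^2N$. For small $c_0$, Fano's inequality (Tsybakov 2009, Chapter 2) gives a minimax risk of at least $cN^{-2m}$. ∎
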